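# The horizon of k-obstacle reconnaissance

Claude

*Autonomous unpublished manuscript*

## Abstract

The Reconnaissance and Planning algorithm of Maeda, Watahiki, Okada and Koyama bounds the probability of a collision by a sum of single-obstacle threats. We determine how far this bound can be improved by adding terms, of either sign, that involve up to $k$ obstacles each. Our setting is an agent that advances through a planar lattice with independent immobile obstacles of density $p$. For small $p$, the optimal risk is $O(p)$ at every horizon. We show that the longest horizon at which an everywhere-valid bound of order $k$ can certify a fixed risk level is $p^{-(1+o(1))k}$ as $p\to0$, uniformly in $k$.

The limit comes from an exactly $k$-wise independent obstacle field that always contains a wall at scale $(C\log^2(1/p)/p)^k$. The same construction shows that, at any fixed density, $\Omega(\log n)$-wise independence does not determine whether an $n\times n$ grid has an open crossing. This improves the bound $2^{\sqrt{\log\log n}}$ of Benjamini, Gurel-Gurevich and Peled, and has the optimal order away from the critical density.

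## 1 Introduction

A guarantee of safety requires an upper bound on the probability of an accident. With many obstacles, this probability is a function on a very large state space, so one would like to assemble the bound from small subsystems. The Reconnaissance and Planning (RP) algorithm [1] does so with subsystems that contain one obstacle each. For a baseline policy $\eta$ that does not react to the obstacles, Theorem 3 of [1] gives

$$
\mathscr T^\eta\le\sum_n \mathscr T^{\eta,n}. \tag{1}
$$

Here the *threat* $\mathscr T^\eta$ is the probability of a collision, and $\mathscr T^{\eta,n}$ is the threat when only obstacle $n$ is present. Walls are handled as collections of immobile points.

There is a natural way to improve (1). One can examine pairs, triples or $k$-tuples of obstacles, allow the baseline to steer around them, and remove double counting by inclusion–exclusion. The number of subsystems grows quickly with $k$, so we would like to know what each additional order buys.

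The difficulty lies in the negative terms. A long wall of obstacles is extremely atypical, and a signed sum can respond to it through variances and higher moments at every spatial scale. To limit all such sums, one has to hide a wall from all statistics of order $k$ at once.

In this study, we do so for a field of immobile point obstacles, at nearly the smallest possible scale. The closest earlier work is that of Benjamini, Gurel-Gurevich and Peled [2], who asked how much independence is needed for percolation crossings of an $n\times n$ grid to behave as in the independent model. Their Theorem 20 places the answer between $2^{\sqrt{\log\log n}}$ and $\omega(\log n)$. We use their idea of doubling the independence in stages. We add an estimate that keeps the cost of each stage exponential in the degree it reaches, with the correct power of $p$.

Our results for this obstacle model are as follows.

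- For small $p$, a bound of order $k$ certifies safety up to a horizon of order $(16p)^{-k}$.
- From horizon $(C\log^2(1/p)/p)^k$ on, every everywhere-valid bound of order $k$ has mean at least one, whatever its baseline and coefficients.
- Used as a test on individual states, such a bound rejects almost every initial state at long horizons. For fixed $k$, this happens beyond horizons of order $p^{-k}$ if its coefficients are nonnegative, and beyond $p^{-2k-o(1)}$ in general.
- At each fixed noncritical density, the independence needed for grid crossings is $\Theta(\log n)$. The lower bound is new, and the upper bound is from [2].

## 2 Method

### 2.1 Problem formulation and setup

The *sites* are the points $(t,x)\in\mathbb Z^2$ with $t+x$ even. An obstacle configuration $\omega$ assigns a bit $\omega_y$ to each site $y$, with $1$ meaning occupied. Unless another law is named, the bits are independent and equal to $1$ with probability $p\le 1/2$. Logarithms are to base 2.

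The agent starts at $x_0=0$ and chooses $x_t=x_{t-1}\pm1$ for $t=1,\dots,T$. An accident occurs if one of the sites $(t,x_t)$, $1\le t\le T$, is occupied. The configuration is part of the initial state, and a policy may depend on all of it.

Write $\mathscr T^\eta(\omega)$ for the accident probability of a policy $\eta$. The safety constraint at level $c\in(0,1)$ is $E[\mathscr T^\eta]\le c$. The optimal threat $\mathscr T^*(\omega)$ equals $1$ if every route meets an obstacle, and $0$ otherwise.

A law on bits is *$k$-wise independent* if any $k$ or fewer of the bits are independent, each with mean $p$.

### 2.2 Properties of threat bounds of order $k$

**Definition 1.** A *threat bound of order $k$* is a finite sum

$$
\Phi(\omega)=\sum_{|A|\le k}\phi(A)\prod_{y\in A}\omega_y,\qquad \phi(A)\in\mathbb R,
$$

over sets $A$ of sites, such that some policy $\eta$ satisfies $\mathscr T^\eta(\omega)\le\Phi(\omega)$ for all $\omega$. Equivalently, $\Phi\ge\mathscr T^*$ everywhere. The bound *certifies level $c$* if $E[\Phi]\le c$.

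Thus each group $A$ of at most $k$ obstacles contributes an amount $\phi(A)$, which may depend arbitrarily on $A$, $p$ and $T$. The right side of (1) has order one. Bonferroni upper bounds of depth at most $k$ for the same baseline have order $k$.

We first show that each additional order extends the horizon by a factor of order $1/p$.

**Theorem 1.** Let $p\le1/32$. For all $k,T\ge1$ there is a threat bound $\Phi_k$ of order $k$, with nonnegative integer coefficients, such that

$$
E[\Phi_k]\le 12p+T(16p)^k .
$$

For $k=1$, the bound we construct is (1) with a zigzag baseline. Letting $k\to\infty$ shows that $E[\mathscr T^*]\le12p$ for every $T$. The main result says that the exponent $k$ cannot be improved.

**Theorem 2.** There is an absolute constant $C$ with the following property. If $p\le1/2$, $k\ge1$ and

$$
T\ge\left(\frac{C\log^2(1/p)}{p}\right)^k,
$$

then every threat bound of order $k$ has $E[\Phi]\ge1$.

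All proofs are in the appendix. Together the two theorems give the following.

**Corollary 3.** Fix $c\in(0,1)$ and let $p\le c/32$. The longest horizon $T_k$ at which a bound of order $k$ can certify level $c$ satisfies

$$
\left\lfloor \frac c2\,(16p)^{-k}\right\rfloor\le T_k\le\left(\frac{C\log^2(1/p)}{p}\right)^k .
$$

In particular, $T_k=p^{-(1+o(1))k}$ as $p\to0$, uniformly in $k$.

Certifying horizon $T$ therefore requires subsystems of about $\log T/\log(1/p)$ obstacles, although a safe policy exists at every horizon. Negative coefficients gain at most a factor $O(\log^2(1/p))$ per order over the plain count in Theorem 1.

These statements concern additive bounds that are valid for all configurations. They do not limit other ways of combining subsystems, or the performance of an uncertified policy.

## 3 Hidden walls

It is convenient to place the bits on the edges of $\mathbb Z^2$, and to call an edge *open* if its bit is $1$. The sites of Section 2 are the edge midpoints of a rescaled copy of this lattice, and an open path is then a wall for the agent.

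For an edge set $\Gamma$, let $v(\Gamma)$ be its vertex set. Let $d_H$ be the Hausdorff distance in the supremum norm.

**Theorem 4.** There is an absolute constant $C$ such that for all $p\le1/2$ and $k\ge1$ there exist

- an integer $L\le(C\log^2(1/p)/p)^k$,
- pairwise disjoint finite edge sets $E_e$, one for each edge $e$ of $\mathbb Z^2$, and
- a $k$-wise independent law $\nu_e$ on each $\{0,1\}^{E_e}$,

with the following property. Let $\Gamma$ be a nonempty finite connected edge set. Suppose that, for each $e\in\Gamma$, the configuration on $E_e$ lies in the support of $\nu_e$. Then $\bigcup_{e\in\Gamma}E_e$ contains a connected set $\Gamma'$ of open edges with

$$
d_H\big(v(\Gamma'),\,L\,v(\Gamma)\big)\le4L .
$$

In words, a wall of any shape can be drawn at resolution $L$ without changing any $k$-wise marginal.

The law is built in stages. A stage starts from a $j$-wise independent law whose samples always contain a short wall. It produces a $2j$-wise or $(2j+1)$-wise independent law whose samples contain a longer one.

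Call $f:\mathbb Z_N\to\mathbb Z_N$ a *track* if it is the reduction modulo $N$ of an $N$-periodic function $F:\mathbb Z\to\mathbb Z$ with $|F(t+1)-F(t)|\le1$.

**Algorithm 1 (one stage).**

1. Form an $N\times N$ array of cells, and draw a random track $f$.
2. Fill each cell $(t,f(t))$ with a fixed number of independent samples of the current law.
3. Fill the other cells independently from a slight perturbation of the product law. Choose it to cancel the average effect of step 2 on low-order moments.

A statistic of order at most $2j+1$ can examine more than $j$ bits in at most one cell. It is therefore enough to cancel the effect of the wall one cell at a time.

The size $N$ needed in step 3 depends on how far the current law is from the product law in degrees above $j$. Our main estimate shows that a weighted norm measuring this distance, in all degrees at once, grows only by a constant factor per stage. For this we need two independent tracks to meet rarely. A translation symmetry then spreads the perturbation evenly over the bits, which gives the exponent $k$ rather than a multiple of it.

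### 3.1 Variants

#### 3.1.1 Testing individual states

The RP algorithm also compares the threat bound with a threshold to decide whether a state is secure. A bound with a large mean could still pass this test at most states, if its mean came from rare configurations. The next result limits this possibility.

**Theorem 5.** Let $\Phi$ be a threat bound of order $k$ for horizon $T$.

(a) If its coefficients are nonnegative, then for every $c\in(0,1)$,

$$
P(\Phi\le c)\le\frac{2k}{(1-c)\,p^kT}.
$$

(b) For arbitrary real coefficients, there is a constant $C_k$ depending only on $k$ such that

$$
P(\Phi<1)\le\frac{C_k\,(\log(2T/p))^{C_k}}{p^k\sqrt T}.
$$

For fixed $k$, the horizon $p^{-k}$ in (a) is optimal, by Theorem 1 and Markov's inequality. Part (b) takes effect near $p^{-2k}$, and we do not know whether that exponent is optimal. Part (b) uses a recent theorem of [3], on which none of our other results depends.

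#### 3.1.2 Crossings under limited independence

**Corollary 6.** For every $p\in(0,1)$ there is $c_p>0$ such that the following holds whenever $1\le k\le c_p\log n$. The $n\times n$ grid has a $k$-wise independent site percolation of density $p$ that always contains an open left–right crossing. It has another that never does.

By [2, Theorem 20], any $k=\omega(\log n)$ forces the crossing probability to approach its independent value when $p$ is not critical. For each fixed noncritical $p$ and fixed error in $(0,1)$, the independence required is therefore $\Theta(\log n)$.

## 4 Conclusion

In a sparse planar field of immobile obstacles, reconnaissance of $k$ obstacles at a time certifies $p^{-(1+o(1))k}$ steps, and no choice of additive coefficients does better. The single-obstacle bound of [1] is the first level of this hierarchy. Two gaps remain: the factor $\log^2(1/p)$ per order in Corollary 3, and the range between $k$ and $2k$ for signed tests of individual states.

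## 5 Appendix

### 5.1 Proof of Theorem 1

We adapt the path-counting argument for Lipschitz percolation [4].

A *chain* of length $j$ is a sequence of distinct sites $(t_1,x_1),\dots,(t_j,x_j)$ with $1\le t_i\le T$ and

$$
x_1\in\{0,1\},\qquad x_{i+1}=x_i+2-|t_{i+1}-t_i|\ge0 .
$$

It is *occupied* if all its sites are, and *early* if $x_j\ge t_j$. Let $\Phi_k$ be the number of occupied chains of length $k$, plus the number of occupied early chains of length less than $k$.

**Validity.** Suppose that $\Phi_k(\omega)=0$. A prefix of a chain is a chain, so every occupied chain has length less than $k$ and is not early. Define $h(t)$ as the maximum of $t\bmod2$ and all the numbers $x+2-|t-s|$, where $(s,x)$ is the last site of an occupied chain.

Each function in this maximum is 1-Lipschitz and has the parity of $t$. Hence $h$ has increments $\pm1$. Each last site has $x<s$, and so $x+2\le s$ by parity. Hence $h(0)=0$, and $h$ is a route.

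Suppose that $(t,h(t))$ is occupied for some $1\le t\le T$. Then it is the last site of an occupied chain: it is a chain by itself, or it lies on the chain attaining the maximum, or it extends that chain. This gives $h(t)\ge h(t)+2$, a contradiction. So the route is free of obstacles. Since $\Phi_k$ takes nonnegative integer values, $\Phi_k\ge\mathscr T^*$.

**Mean.** A chain is determined by $t_j$ and the differences $t_{i+1}-t_i$, whose absolute values sum to at most $2j-1$. The number of choices for the differences is at most

$$
2^{j-1}\binom{3j-2}{j-1}\le \frac{16^j}{8}.
$$

An early chain has $t_j\le x_j\le2j-1$. With $z=16p\le1/2$, we obtain

$$
E[\Phi_k]\le Tz^k+\frac18\sum_{j\ge1}(2j-1)z^j
=Tz^k+\frac{z(1+z)}{8(1-z)^2}\le Tz^k+12p. \qquad\blacksquare
$$

### 5.2 Proof of Theorem 4

Densities and $L^q$ norms on $\{0,1\}^V$ are taken with respect to the product law. Put

$$
\chi_y=\frac{\omega_y-p}{\sqrt{p(1-p)}},\qquad \chi_A=\prod_{y\in A}\chi_y .
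$$

Every function has an orthonormal expansion $\psi=\sum_A\hat\psi(A)\chi_A$. Let $\Pi_k$ be the projection onto degrees at most $k$. A law with density $1+g$ is $k$-wise independent exactly when $\Pi_kg=0$.

For $0<\theta<1$ define

$$
\langle\psi,\psi'\rangle_\theta=\sum_A\theta^{|A|}\hat\psi(A)\hat\psi'(A),
\qquad \|\psi\|_\theta^2=\langle\psi,\psi\rangle_\theta .
$$

This inner product is multiplicative under tensor products.

A permutation group of $V$ is *$j$-wide* if each of its orbits has at least $p^{-2j}$ elements. The trivial group is $0$-wide.

#### Bounded functions with prescribed moments

The first lemma is a symmetric case of global hypercontractivity [5]. We include its proof, which uses the replacement method of that paper.

**Lemma A.** Let $k\ge1$ and $0\le 2j\le k$, and put $\kappa=42^kp^{\,j-k/2}$. If $\psi$ has degree at most $k$ and is invariant under a $j$-wide group, then $\|\psi\|_4^2\le\kappa\|\psi\|_2^2$.

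*Proof.* We have $E\chi_y^4\le1/p$ and $|E\chi_y^3|\le p^{-1/2}$. Let the variables $Y_y$ be independent and uniform on $\{-2,2\}$. If $(a,a')$ is independent of $\chi_y$ and $Y_y$, then

$$
E(a+\chi_ya')^4\le Ea^4+8Ea^2a'^2+\tfrac3pEa'^4\le E(a+Y_ya')^4+\tfrac3pEa'^4 .
$$

The first step uses $4p^{-1/2}|aa'^3|\le2a^2a'^2+2a'^4/p$.

Apply this inequality to one coordinate after another, in every term produced. Writing $w_S=\sum_{A\supseteq S}\hat\psi(A)^2$, we get

$$
E\psi^4\le\sum_S(3/p)^{|S|}\,E\Big(\sum_{A\supseteq S}\hat\psi(A)\prod_{y\in A\setminus S}Y_y\Big)^4
\le144^k\sum_S(3/p)^{|S|}w_S^2 .
$$

The last step is Bonami's inequality, $Eq^4\le9^k(Eq^2)^2$ for a polynomial $q$ of degree at most $k$ in uniform signs [6, Chapter 9].

Normalize so that $w_\emptyset=\|\psi\|_2^2=1$. Then $\sum_Sw_S\le2^k$ and $\sum_yw_{\{y\}}\le k$. Since $w_{\{y\}}$ is constant on orbits, $w_S\le kp^{2j}$ for every nonempty $S$. Also $w_S=0$ for $|S|>k$. Therefore

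$$
E\psi^4\le144^k\big(1+k6^kp^{2j-k}\big)\le1728^kp^{2j-k}\le\kappa^2. \qquad\blacksquare
$$

**Lemma B.** Let $h$ satisfy the hypotheses of Lemma A, with $\|h\|_2\le1/\kappa$. Then there is a function $u$, invariant under the same group, with

$$
|u|\le1,\qquad \Pi_ku=h,\qquad \|u\|_2\le2\|h\|_2 .
$$

*Proof.* Put $h_0=h$. Let $u_n$ be $h_n$ truncated to $[-2^{-n-1},2^{-n-1}]$, and put $h_{n+1}=\Pi_k(h_n-u_n)$. Both operations preserve invariance. From $(|x|-a)_+\le x^2/(4a)$ and Lemma A,

$$
\|h_{n+1}\|_2\le2^{n-1}\|h_n\|_4^2\le2^{n-1}\kappa\|h_n\|_2^2 .
$$

Induction gives $\|h_n\|_2\le2^{-n}\|h\|_2$.

Set $u=\sum_{n\ge0}u_n$. Then $|u|\le1$ and $\|u\|_2\le\sum_n\|h_n\|_2\le2\|h\|_2$. Finally, $\Pi_ku=\sum_n(h_n-h_{n+1})=h$. $\blacksquare$

#### Tracks that rarely meet

The next lemma is a periodic version of the unpredictable paths of [7, 8].

**Lemma C.** Let $N=2^m$ with $m\ge2$. There is a random track $f$ whose graph has a law invariant under the translations of $\mathbb Z_N^2$, and which has the following property. If $f'$ is an independent copy and $I=|\{t:f(t)=f'(t)\}|$, then

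$$
E(1+Z)^I\le1+2Z\qquad\text{for }0\le Z\le\frac1{16m^2}.
$$

*Proof.* For $0\le i<m$, assign independent uniform values in $[0,2^i/m]$ to the nodes $2^i\mathbb Z/N\mathbb Z$. Let $S_i$ be their periodic linear interpolation. The sum $S=\sum_iS_i$ is 1-Lipschitz and takes values in $[0,N)$. Put

$$
f(t)=\lfloor S(t+\alpha)\rfloor+\beta\pmod N,
$$

with independent uniform $\alpha,\beta\in\mathbb Z_N$. This is a track, and its law has the stated invariance.

Fix $f'$ and a nonempty set $J\subseteq\mathbb Z_N$. List $J$ in cyclic order as $t_1,\dots,t_n$, starting just after a largest gap. For $a\ge2$, let $d_a$ be the gap from $t_{a-1}$ to $t_a$. Then $t_a$ has cyclic distance at least $d_a$ from all earlier points.

Suppose $d_a\ge2$, and choose $i$ with $2^{i+1}\le d_a<2^{i+2}$. Given $\alpha$, consider a node of level $i$ nearest to $t_a+\alpha$. Its value has weight at least $1/2$ in $S(t_a+\alpha)$. It affects $f$ only within distance $\frac32 2^i<d_a$ of $t_a$, so it does not affect the earlier points.

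Conditional on all other variables, $S(t_a+\alpha)$ is thus uniform on an interval of length at least $2^{i-1}/m\ge d_a/(8m)$. The conditional probability that $f(t_a)=f'(t_a)$ is at most $8m/d_a$. This bound also holds when $d_a=1$. Since $f(t_1)$ is uniform,

$$
P(f=f'\text{ on }J)\le\frac1N\prod_{a=2}^n\frac{8m}{d_a}.
$$

Now sum over $t_1$ and the gaps, using $\sum_{d<N}1/d\le m$:

$$
E(1+Z)^I=\sum_JZ^{|J|}P(f=f'\text{ on }J)
\le1+\sum_{n\ge1}Z^n(8m^2)^{n-1}\le1+2Z. \qquad\blacksquare
$$

#### One stage

**Lemma D.** Let $j\ge0$, let $k\in\{2j,2j+1\}$ be positive, and let $0<\theta\le p$. Let $1+G$ be the density of a $j$-wise independent law on $\{0,1\}^W$ that is invariant under a $j$-wide group. Put $Z=\|G\|_\theta^2$. Suppose that $N=2^m$ satisfies

$$
N-1\ge42^kp^{\,j-k/2}\theta^{-k/2},\qquad Z\le\frac1{16m^2}. \tag{2}
$$

Then there is a density $1+g$ on $\{0,1\}^{\mathbb Z_N^2\times W}$ such that:

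1. its law is $k$-wise independent and invariant under a $k$-wide group;
2. every configuration in its support has a track $f$ for which the contents of all cells $(t,f(t))$ lie in the support of $1+G$;
3. $\|g\|_\theta^2\le32Z$.

*Proof.* Note that (2) forces $N\ge4$. Put $h=-\Pi_kG/(N-1)$. By (2),

$$
\|h\|_2\le\theta^{-k/2}\|h\|_\theta\le\frac{\theta^{-k/2}\sqrt Z}{N-1}\le\frac1\kappa .
$$

Take $u$ from Lemma B. It has mean zero and $|u|\le1$, so $1+u$ is a density. Moreover,

$$
\|u\|_\theta^2\le\|h\|_\theta^2+\theta^k\|u\|_2^2\le5\|h\|_\theta^2\le\frac{5Z}{(N-1)^2}\le\frac{9Z}{N^2}. \tag{3}
$$

Draw $f$ as in Lemma C. Given $f$, fill the cells independently, using density $1+G$ on the graph of $f$ and density $1+u$ elsewhere. Let $1+g$ be the density of the resulting mixture. Property 2 is immediate.

*Symmetry.* The mixture is invariant under translations of the cells, and under the old group acting on all cells simultaneously. The resulting orbits have size at least $N^2p^{-2j}$. This is at least $p^{-2k}$, because (2) and $\theta\le p$ give $N\ge p^{j-k}$.

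*Independence.* Let $1\le|A|\le k$. Suppose first that $A$ meets at least two cells. It meets one of them in between $1$ and $j$ bits. Both $G$ and $u$ have zero coefficients in these degrees, so $\chi_A$ has mean zero for every fixed $f$.

If $A$ lies in one cell, that cell is on the track with probability $1/N$. Hence

$$
\hat g(A)=\frac1N\hat G(A)+\frac{N-1}N\hat u(A)=0 .
$$

*Norm.* For a cell $c$, let $g_c^f$ be $G$ if $c$ is on the graph of $f$, and $u$ otherwise. These functions have mean zero. By bilinearity and multiplicativity,

$$
1+\|g\|_\theta^2=E_{f,f'}\prod_c\big(1+\langle g_c^f,g_c^{f'}\rangle_\theta\big).
$$

There are $I$ cells on both tracks, at most $2N$ on exactly one, and at most $N^2$ on neither. Cauchy–Schwarz, (3) and Lemma C bound the right side by

$$
E(1+Z)^I\Big(1+\frac{3Z}N\Big)^{2N}\Big(1+\frac{9Z}{N^2}\Big)^{N^2}\le\exp(17Z)\le1+32Z,
$$

where the last step uses $Z\le1/64$. $\blacksquare$

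#### Placing the cells in the plane

Walls from different arrays must meet, although the arrays must use disjoint bits. The next lemma arranges this at constant cost. Put $K=8100$ and $b=400K$.

**Lemma E.** For every $N\ge4$ there are pairwise disjoint sets $D_{e,c}$ of $b$ edges each, indexed by the edges $e$ of $\mathbb Z^2$ and the cells $c\in\mathbb Z_N^2$, with the following property. For every nonempty finite connected edge set $\Gamma$ and all tracks $(f_e)_{e\in\Gamma}$, the union

$$
\bigcup_{e\in\Gamma}\ \bigcup_{t\in\mathbb Z_N}D_{e,(t,f_e(t))}
$$

contains a connected set $\Gamma'$ with $d_H(v(\Gamma'),KN\,v(\Gamma))\le2KN$.

*Proof.* For an edge $e$ with left or lower endpoint $a$, put $Q_e=Na+\{-2N,\dots,3N-1\}^2$. A *label* is a triple $(e,r,z)$ with $r\in\{1,2\}$ and $z\in Q_e$.

Each point $z$ carries 100 labels, and there are 81 points within distance 4 of $z$. We can therefore colour the labels greedily with $0,\dots,K-1$ so that distinct labels whose points are within distance 4 have different colours.

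To a label with point $z$ and colour $i$, assign the *cross* with centre $Kz+(i,i)$ and four axis-parallel arms of length $2K$. The crosses have two properties.

- They are edge-disjoint. Crosses of different colours use different lattice lines. Crosses of the same colour have centres at least $5K$ apart.
- Two crosses share a vertex if their points are within distance 1. Their centres are then within distance $2K$, so a horizontal arm of one meets a vertical arm of the other.

Let $D_{e,(t,x)}$ consist of the crosses of the labels $(e,1,z)$ with $z\equiv(t,x)$ and the labels $(e,2,z)$ with $z\equiv(x,t)$, modulo $N$. These are 50 crosses, containing $b$ edges.

Lift $f_e$ to a periodic 1-Lipschitz function $F_e$. After adding a multiple of $N$, we have $|F_e(0)|\le N/2$ and hence $|F_e|\le N$. For each $e\in\Gamma$ and each endpoint $a$ of $e$, define two strands in $Q_e$:

$$
P^1_{e,a}=\{Na+(t,F_e(t)):|t|\le N\},\qquad
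P^2_{e,a}=\{Na+(F_e(t),t):|t|\le N\}.
$$

Let $\Gamma'$ be the union of the crosses of the labels $(e,r,z)$ with $z\in P^r_{e,a}$. It lies in the required union. The crosses along any one strand form a connected set.

Suppose that $e$ and $e'$ both contain $a$, allowing $e=e'$. The polygonal lines through $P^1_{e,a}$ and $P^2_{e',a}$ cross the square $Na+[-N,N]^2$ horizontally and vertically, so they intersect. The intersection point is within distance $1/2$ of a point of each strand, and the corresponding crosses meet. Thus all strands at $a$ are joined.

If $e=\{a,a'\}$ is horizontal, then $P^1_{e,a}$ and $P^1_{e,a'}$ share a point by periodicity. If $e$ is vertical, the same holds for $P^2$. So $\Gamma'$ is connected.

Finally, the crosses belonging to $a$ lie within distance $KN+3K\le2KN$ of $KNa$. $\blacksquare$

#### Iteration

**Parameters.** Define $0=k_0<k_1<\dots<k_s=k$ by $k_{i-1}=\lfloor k_i/2\rfloor$. Then $2^{i-1}\le k_i<2^i$ for $i\ge1$. Also $s\le k$ and $\sum_ik_i\le2k$. Put

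$$
R=256b,\qquad \varepsilon=\frac{c_0}{\log^2(1/p)},\qquad B=\frac{42R}{\sqrt\varepsilon}.
$$

We have $\log(B/p)\le\big(2+\log(42R/\sqrt{c_0})\big)\log(1/p)$. A sufficiently small absolute constant $c_0$ therefore ensures

$$
128\,b\,\varepsilon\log^2(B/p)\le1. \tag{4}
$$

Set $\theta_0=\varepsilon p$ and $\theta_i=\theta_{i-1}R^{-1/(k_i+1)}$. Since $\sum_{i\ge1}1/(k_i+1)\le2$, we have $\varepsilon p/R^2\le\theta_i\le p$.

Let $N_i=2^{m_i}$ be the least power of two that is at least $2B^{k_i}p^{k_{i-1}-k_i}$. Then

$$
m_i\le2+k_i\log(B/p)\le2^i\log(B/p). \tag{5}
$$

**The laws.** Let $V_0$ be a single point, and let $V_i=\mathbb Z_{N_i}^2\times\{1,\dots,b\}\times V_{i-1}$. We construct $k_i$-wise independent densities $1+g_i$ on $\{0,1\}^{V_i}$, each invariant under a $k_i$-wide group, such that

$$
\|g_i\|_{\theta_i}^2\le\varepsilon4^{-i}. \tag{6}
$$

For $i=0$, set the bit to $1$. Then $\|g_0\|_{\theta_0}^2=\theta_0(1-p)/p\le\varepsilon$.

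For $i\ge1$, let $1+G=(1+g_{i-1})^{\otimes b}$. This law is $k_{i-1}$-wise independent and invariant under the old group acting on all $b$ factors. It satisfies

$$
Z=\|G\|_{\theta_{i-1}}^2\le(1+\varepsilon4^{1-i})^b-1\le8b\varepsilon4^{-i}.
$$

Apply Lemma D with parameters $k_{i-1}$, $k_i$, $\theta_{i-1}$ and $N_i$. The first condition in (2) holds because

$$
42^{k_i}p^{k_{i-1}-k_i/2}(\varepsilon p/R^2)^{-k_i/2}=B^{k_i}p^{k_{i-1}-k_i}\le N_i-1 .
$$

The second follows from (4) and (5). We obtain $g_i$ with $\|g_i\|_{\theta_{i-1}}^2\le R\varepsilon4^{-i}$.

All terms of $g_i$ have degree at least $k_i+1$. Replacing $\theta_{i-1}$ by $\theta_i$ therefore divides its squared norm by at least $R$. This proves (6).

**The embedding.** Let $D^{(i)}_{e,c}$ be the sets of Lemma E for $N_i$. Define

$$
E^{(0)}_e=\{e\},\qquad E^{(i)}_e=\bigcup_c\ \bigcup_{e'\in D^{(i)}_{e,c}}E^{(i-1)}_{e'}.
$$

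For each $i$, these sets are pairwise disjoint. Numbering the members of each $D^{(i)}_{e,c}$ identifies $E^{(i)}_e$ with $V_i$. Put $E_e=E_e^{(s)}$, and let $\nu_e$ have density $1+g_s$.

Call $e$ *$i$-good* if the configuration on $E^{(i)}_e$ lies in the support of $1+g_i$. A $0$-good edge is open. If $e$ is $i$-good and $i\ge1$, Lemma D gives a track $f_e$ such that all edges of all the sets $D^{(i)}_{e,(t,f_e(t))}$ are $(i-1)$-good.

Starting from $\Gamma_s=\Gamma$, Lemma E now yields connected sets $\Gamma_i$ of $i$-good edges, down to $\Gamma_0\subseteq\bigcup_{e\in\Gamma}E_e$. With $L_0=1$ and $L_i=KN_iL_{i-1}$, they satisfy

$$
d_H\big(L_{i-1}v(\Gamma_{i-1}),\,L_iv(\Gamma_i)\big)\le2L_i .
$$

These errors sum to at most $4L_s$. Take $\Gamma'=\Gamma_0$ and $L=L_s$. The powers of $p$ in $\prod_iN_i$ telescope, so

$$
L\le(4K)^sB^{2k}p^{-k}\le\left(\frac{4KB^2}{p}\right)^k=\left(\frac{C\log^2(1/p)}p\right)^k. \qquad\blacksquare
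$$

### 5.3 Proof of Theorem 2

Draw $\mathbb Z^2$ in the agent's plane by the map $(a,a')\mapsto(2a+1,2a')$. The midpoints of its edges are exactly the sites. Declare an edge open when its midpoint is occupied.

The polygonal line of a route consists of diagonal steps between sites, so it meets the drawn lattice only at sites. If it meets an open edge at a time in $[1,T]$, the agent has an accident.

Take $L$ from Theorem 4. For each integer $a$ with

$$
4\le a\le\frac{T-1}{2L}-4, \tag{7}
$$

let $\Gamma^a$ be the vertical path from $(a,-T-5)$ to $(a,T+5)$. Put

$$
U_a=\bigcup_{e\in\Gamma^a}E_e,\qquad \rho_a=\bigotimes_{e\in\Gamma^a}\nu_e .
$$

The blocks $U_a$ are disjoint, and each $\rho_a$ is $k$-wise independent.

By Theorem 4, every sample of $\rho_a$ contains a connected open set whose drawing lies in the strip $1\le t\le T$ and reaches both $x>T$ and $x<-T$. Every route meets this set. Hence $\mathscr T^*=1$, whatever the configuration outside $U_a$.

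Fix that outside configuration. Then $\Phi$ is a polynomial of degree at most $k$ on $U_a$, so its mean is the same under $\rho_a$ as under the product law. It follows that

$$
E\big[\Phi\mid\omega\text{ outside }U_a\big]\ge1\quad\text{for every outside configuration.} \tag{8}
$$

If $T\ge17L$, then $a=4$ satisfies (7), and averaging (8) gives $E[\Phi]\ge1$. We absorb the factor 17 into $C$. $\blacksquare$

### 5.4 Proof of Theorem 5

**(a)** For $1\le t\le T$, let $Y_t$ be the sum of the terms of $\Phi$ that involve a site at time $t$. Then $\Phi-Y_t$ does not depend on these sites, and $\sum_tY_t\le k\Phi$. Put

$$
X=\sum_t\mathbf 1\{\Phi-Y_t\le c\}\min(Y_t,1).
$$

If $\Phi\le2$, then $X\le2k$. If $\Phi>2$, each contributing $t$ has $Y_t>\Phi/2$, so again $X\le2k$.

Condition on the sites at times other than $t$, and suppose $\Phi-Y_t\le c$. Let $Y^*$ be the value of $Y_t$ when all sites at time $t$ are occupied. That configuration blocks every route, so $Y^*\ge1-c$.

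Nonnegativity of the coefficients gives $0\le Y_t\le Y^*$, and shows that the conditional mean of $Y_t$ is at least $p^kY^*$. Since $\min(Y_t,1)\ge(1-c)Y_t/Y^*$, we conclude that

$$
2k\ge E[X]\ge(1-c)p^k\sum_tP(\Phi-Y_t\le c)\ge(1-c)p^kT\,P(\Phi\le c).
$$

**(b)** We use the following result of Chang, Slote, Tseng, Volberg and Zhang [3]. For each $k$ there is $C'_k$ such that every polynomial threshold function of degree at most $k$ on $M$ uniform bits satisfies

$$
E\sqrt{\mathrm{sens}}\le C'_k(\log 2M)^{C'_k}. \tag{9}
$$

Here $\mathrm{sens}$ is the number of single-bit flips that change the output.

Let $\psi\ne0$ have mean zero and degree at most $k$. By Hölder's inequality and Lemma A with $j=0$,

$$
\frac{\|\psi\|_2}{\kappa}\le\frac{\|\psi\|_2^3}{\|\psi\|_4^2}\le E|\psi|=2E\psi_+\le2\|\psi\|_2\,P(\psi>0)^{1/2}.
$$

Thus $P(\psi\ge0)\ge\gamma$, where $\gamma=p^k/(4\cdot42^{2k})$. This also holds for $\psi=0$. By (8), resampling any one block $U_a$, from any configuration, produces $\Phi\ge1$ with probability at least $\gamma$.

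If $T<40L/\gamma$, the claimed bound exceeds one for a suitable $C_k$. Otherwise the number $M$ of blocks allowed by (7) satisfies $T/(4L)\le M\le T$, and $\gamma M\ge10$.

Draw independent configurations $\omega,\omega'$ and a uniform $\sigma\in\{0,1\}^M$. Let $\omega^\sigma$ agree with $\omega'$ on the blocks selected by $\sigma$, and with $\omega$ elsewhere. For fixed $\omega,\omega'$, the map

$$
\sigma\mapsto\mathbf 1\{\Phi(\omega^\sigma)\ge1\}
$$

is a polynomial threshold function of degree at most $k$.

The configuration $\omega^\sigma$ has the product law. Given $\sigma$ and $\omega^\sigma$, the unused contents of the blocks are independent product samples. On the event $\Phi(\omega^\sigma)<1$, the sensitivity therefore dominates a binomial variable with parameters $M$ and $\gamma$. By Chebyshev's inequality, it is at least $\gamma M/2$ with conditional probability at least $1/2$.

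Averaging (9) over $\omega,\omega'$ gives

$$
\tfrac12\sqrt{\gamma M/2}\;P(\Phi<1)\le C'_k(\log2T)^{C'_k}.
$$

Substituting $M\ge T/(4L)$ and the bound on $L$ completes the proof. $\blacksquare$

### 5.5 Proof of Corollary 6

Choose $q$ with $1-(1-q)^4=\min(p,1/2)$. Apply Theorem 4 with independence $4k$ and density $q^2$, taking $\Gamma$ to be a sufficiently long horizontal path. Sample the sets $E_e$, $e\in\Gamma$, independently from the laws $\nu_e$, and sample all other edges independently with density $q^2$.

For small $c_p$, the assumption $1\le k\le c_p\log n$ gives $8L<n$. After a translation, this $4k$-wise independent edge field always contains an open left–right crossing of the $n\times n$ grid.

Give each edge two bits, one for each endpoint. If the edge is open, set both to $1$. Otherwise use fresh randomness to draw two independent Bernoulli($q$) bits conditioned on not both being $1$. The bits of any $4k$ edges are then independent Bernoulli($q$).

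Declare a vertex open if at least one of its four bits is $1$. The vertex states are $k$-wise independent with density $\min(p,1/2)$, and every open edge path gives an open vertex path. If $p>1/2$, open further vertices independently to reach density $p$. This gives the first law.

For the second, use the same construction for the closed vertices, with density $1-p$ and a vertical crossing. $\blacksquare$

### 5.6 Related works

Optimal Bonferroni-type bounds have long been studied by linear programming [9]. The duality between polynomial upper bounds and $k$-wise independent laws is stated in [2, Proposition 4], and (8) uses its easy direction. Benjamini, Gurel-Gurevich and Peled also show that $k$-wise independent percolation can have an infinite cluster at any density. Their Lemma 22 raises independence from $j$ to $2j+1$ by a construction from coding theory, and is the model for the independence part of our Lemma D. Their percolation question is discussed by Grimmett [10, Section 6].

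Several other tools are borrowed. Paths with light intersection tails come from Benjamini, Pemantle and Peres [7] and Häggström and Mossel [8]. Arias-Castro, Candès, Helgason and Zeitouni [11] used such paths in second-moment estimates for a planted path in noise. Lemma A follows Keevash, Lifshitz, Long and Minzer [5]. Repeated truncation, as in Lemma B, is a classical device in harmonic analysis, and the repair of approximate $k$-wise independence was studied by Alon, Goldreich and Mansour [12]. Our contribution is the exact cancellation with a controlled weighted norm in Lemma D, and its iteration in the plane with the sharp power of $p$.

Karaman and Frazzoli [13] used percolation to determine when collision-free motion through a random forest is possible. We work in a regime where it is possible, and ask how many obstacles must be examined together to certify it.
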